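# Reward-Predictive Features Guarantee a Small Linear Action Model Only at Quasi-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation that predicts future rewards is often taken to contain a model of the control problem. This paper determines how far this holds when the predictions are approximate and the model is a linear action model, the kind obtained from successor features. Consider a finite MDP with rewards in $[-1,1]$. Suppose $d$ features predict the expected reward of every action sequence of length at most $H$ to accuracy $\varepsilon$, with one linear readout per sequence. First, we show that there is a linear action model of dimension $(d+1)H$ whose error bound grows by a factor $O(\sqrt d)$ each time the horizon doubles. Then, as the main result, we show that such quasi-polynomial growth is unavoidable in the worst case, even for models with a different and far larger representation. For infinitely many $H$ there is a two-action MDP in which $H^{10}$ features reach accuracy $H^{-\Omega(\log H)}$, yet under one fixed policy every linear action model of dimension up to $2^{H^{1/3}/2}$ predicts the final reward hardly better than the constant zero. For fixed $H$, large $d$, and an unrestricted number of actions, the accuracy required is $d^{-\frac12\log_2H+O(\log\log H)}$. Lastly, we show that a nonlinear latent model carrying one covariance matrix can achieve error $9Hd\varepsilon$. These results concern which models exist, so the lower bounds apply to every learning algorithm.

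**Keywords:** Model-based Reinforcement Learning, Successor Features, Linear Action Models, Compounding Errors, Lower Bounds

## 1. Introduction

A reinforcement-learning (RL) agent can predict the outcome of a plan in two ways. It can regress the outcome directly on features of the current state, as model-free methods do. It can also learn a one-step model and apply it repeatedly. A one-step model describes all plans at once, but each application starts from the inexact output of the previous one. The resulting compounding of errors is a central difficulty of model-based RL (Talvitie, 2017; Asadi et al., 2018).

Lehnert and Littman (2019) propose to address this difficulty by learning the representation. They train features to predict one-step rewards and their own successor features (SFs), and then extract a linear action model (Yao and Szepesvári, 2012). If the training residuals are small and the latent transition matrices are contractions, the rollout error grows only linearly with the horizon. This guarantee leaves open when such a representation exists.

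There is an evident necessary condition. If a small linear action model is accurate, then a few features linearly predict the reward of every action sequence. Without approximation errors this condition is also sufficient, by classical realization theory (Carlyle and Paz, 1971; Fliess, 1974). The same fact underlies predictive state representations (Littman et al., 2001). One might expect an approximate version, in which sufficiently small polynomial error in the features yields an accurate model of polynomial size.

This paper shows that no such version holds and identifies what replaces it. The worst-case loss is quasi-polynomial: essentially a factor $\sqrt d$ for each doubling of the horizon. Section 3 gives the upper bound by adapting a halving argument from tensor approximation. Section 4 gives the lower bounds, which are the main contribution. A superpolynomial loss already occurs with two actions, and the factor $\sqrt d$ is attained with many actions. Allowing the model a stretched-exponential number of dimensions does not help. Section 5 shows that linearity is the cause, because a rollout that also tracks a covariance matrix can keep the error linear in the horizon.

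## 2. Predictive Representations and Linear Action Models

We consider Markov decision processes (MDPs) with a finite state space $\mathcal S$, a finite action space $\mathcal A$, and rewards $r(s,a)\in[-1,1]$. For an action sequence $w=a_1\cdots a_T$, write

$$R(s,w)=\mathbb E\left[r(s_T,a_T)\mid s_1=s,\ a_1,\dots,a_T\right].$$

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The largest absolute entry of an array is written $\|\cdot\|_{\max}$.

**Definition 1 (Predictive Representation).** A map $\phi:\mathcal S\to\mathbb R^d$ is $(H,\varepsilon)$-predictive if for every sequence $w$ of length $1,\dots,H$ there is a vector $\theta_w$ such that

$$\forall s\in\mathcal S,\qquad |\phi_s^\top\theta_w-R(s,w)|\le\varepsilon. \tag{1}$$

No relation between the different vectors $\theta_w$ is required. We take $\varepsilon>0$ throughout.

**Definition 2 (Linear Action Model).** A linear action model of dimension $D$ consists of a map $\chi:\mathcal S\to\mathbb R^D$, matrices $P^a\in\mathbb R^{D\times D}$, and vectors $v^a\in\mathbb R^D$. It predicts

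$$\widehat R(s,a_1\cdots a_T)=\chi_s^\top P^{a_1}\cdots P^{a_{T-1}}v^{a_T}. \tag{2}$$

Its $H$-step error is the maximum of $|\widehat R-R|$ over all states and all sequences of length at most $H$.

The map $\chi$ may be unrelated to $\phi$, and the parameters have no norm constraints. A state abstraction with $D$ abstract states is the special case of one-hot features and stochastic matrices.

Our arguments rely on cuts of strings. A function of a string, scalar or matrix valued, has *rank at most $\rho$ at a cut* if it can be written as a matrix product $A(\text{left part})\,B(\text{right part})$ with inner dimension $\rho$. The rank of a sum is at most the sum of the ranks. For scalar functions, the rank of a product is at most the product of the ranks. A linear action model has low rank at all cuts simultaneously. A predictive representation supplies a separate low-rank approximation for each cut.

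## 3. Constructing a Model from a Predictive Representation

The approximations at different cuts have to be merged into a single function. Each merge can enlarge existing errors by a factor of order $\sqrt d$, so merging from left to right gives an exponential bound. Merging along a balanced tree, as in Savostyanov (2014) and Osinsky (2019), exposes each error to only logarithmically many merges.

**Theorem 1 (Model Construction).** If an MDP has an $(H,\varepsilon)$-predictive representation of dimension $d$, then it has a linear action model of dimension $(d+1)H$ with $H$-step error at most

$$\left(6\sqrt{d+1}\right)^{\lceil\log_2(H+1)\rceil}\varepsilon. \tag{3}$$

All proofs are given in Appendix A. The logarithm in Eq. (3) looks like an artifact of the merging order. The next section shows that it is a property of linear action models themselves.

## 4. Representation Learning Cannot Remove Compounding Errors from Linear Models

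Section 4.1 states the lower bounds. Sections 4.2 to 4.4 construct the control problem behind them, and Section 4.5 draws the consequence for SFs.

### 4.1 Lower Bounds

**Theorem 2 (Separation with Two Actions).** For infinitely many $H$ there is a deterministic MDP with two actions such that:

1. It has an $(H,\varepsilon)$-predictive representation of dimension $H^{10}$ with $\varepsilon=H^{3-\frac13\log_2H}$.
2. There are a start state and a policy under which the $H$th reward is always $\pm1$, and every linear action model of dimension $D\le2^{H^{1/3}/2}$ satisfies
$$\mathbb E\left[(\widehat R-R)^2\right]\ \ge\ 1-2^{-H^{2/3}/2}.$$
The expectation is over the $H$-step action sequences generated by that policy.

Predicting zero gives mean squared error 1. Hence the model explains almost none of the reward, even if it is fitted to that one policy with unlimited data.

**Theorem 3 (Sharp Exponent).** Fix $H\ge64$ and let

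$$\alpha(H)=\tfrac12\log_2H-\tfrac12\log_2\log_2H-3.$$

There is a constant $c=c(H)>0$ with the following property. For every sufficiently large $d$, some deterministic MDP has an $(H,d^{-\alpha(H)})$-predictive representation of dimension $d$, while every linear action model of dimension at most $\exp(d^c)$ has $H$-step error at least $0.99$. The number of actions grows with $d$.

By Theorem 1, accuracy $o(d^{-\frac12\lceil\log_2(H+1)\rceil})$ guarantees a small model with vanishing error. The two exponents differ by $O(\log\log H)$.

### 4.2 Newton Iteration on a Successor Representation

The construction starts from a quantity that has high rank at a cut but is the inverse of a low-rank quantity. A *block* is a pair $z=(x,y)\in\{0,1\}^n\times\{0,1\}^n$, written as the bits of $x$ followed by the bits of $y$. With $e_0,\dots,e_n$ the standard basis of $\mathbb R^{n+1}$, set

$$N(z)=\sum_{i=1}^n(-1)^{x_iy_i}e_{i-1}e_i^\top,\qquad U(z)=I-N(z).$$

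The inverse $U^{-1}=I+N+\dots+N^n$ is the successor representation (Dayan, 1993) of a chain with signed transitions. It satisfies

$$\|U\|\le2,\qquad\|U^{-1}\|\le n+1,\qquad\left(U(z)^{-1}\right)_{0,n}=(-1)^{\langle x,y\rangle}. \tag{4}$$

The entry in Eq. (4) is far from low rank at the cut between $x$ and $y$. We build a reward that computes it redundantly from many copies of $z$, so that the inverse at any single copy can be discarded.

For a list of $2^{j+1}-1$ blocks, define a matrix $X_j$ by

$$X_0(z)=U(z)^{-1},\qquad X_{j+1}(Z,z,Z')=X_j(Z)+X_j(Z')-X_j(Z)\,U(z)\,X_j(Z'). \tag{5}$$

Here $z$ is the middle block, and $Z$ and $Z'$ are the lists on either side. Eq. (5) is the Newton step $X\mapsto2X-XUX$ for matrix inversion (Schulz, 1933), with each factor read from a different part of the list.

The blocks at odd positions, called *leaves*, enter through $U^{-1}$. The other blocks enter through $U$. Let $X_k^{(\ell)}$ be the result of Eq. (5) when the inverse at leaf $\ell$ is replaced by the zero matrix. A *change* is a pair of unequal neighbouring blocks, and $c(Z)$ is the number of changes in $Z$. Set $\lambda=2n+3$.

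**Lemma 1 (Redundancy).** Let $Z$ be a list of $2^{k+1}-1$ blocks.

1. If all blocks equal $z$, then $X_k(Z)=U(z)^{-1}$.
2. $1+2\|X_k(Z)\|\le\lambda^{\max\{1,c(Z)\}}$.
3. For every leaf $\ell$, $\|X_k(Z)-X_k^{(\ell)}(Z)\|\le(n+1)\lambda^{c(Z)}$. This difference is zero unless $Z$ contains $k$ changes, no two of which share a position.

Thus discarding one inverse has no effect unless the list is inconsistent in $k$ separate places. The depth $k$ is logarithmic in the length of the list.

### 4.3 Suppressing Inconsistent Sequences

We next scale the reward down for each inconsistency. The checks are local, so only a few of them cross any given cut.

Fix an integer $g\ge1$ and a number $0<\beta\le1/\lambda$. Consider strings of

$$L=(2^{k+1}-2)g+1$$

blocks $z_1,\dots,z_L$. The blocks at positions $1,1+g,1+2g,\dots,L$ are *active* and form the list $Z$.

Link $i$ joins $z_i$ and $z_{i+1}$, and it is *broken* if they differ. For $i=2-g,\dots,L-1$, window $i$ consists of those links among $i,\dots,i+g-1$ that exist. Every link lies in exactly $g$ windows. Let $\Delta_i\in\{0,1\}^{2ng}$ list the differences $z_j\oplus z_{j+1}$ over the links of window $i$, padded with zeros.

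Put $q=\lceil(4ng+2)/\beta^2\rceil$. There are vectors $\sigma_1,\dots,\sigma_q\in\{0,1\}^{2ng}$ such that

$$h(\Delta)=\frac1q\sum_{j=1}^q(-1)^{\langle\sigma_j,\Delta\rangle}\quad\text{satisfies}\quad|h(\Delta)|\le\beta\ \text{ for all }\Delta\ne0. \tag{6}$$

Indeed, for uniformly random vectors, Hoeffding's inequality and a union bound give failure probability at most $2^{2ng+1}e^{-q\beta^2/2}<1$. Such collections are known as small-bias sets (Naor and Naor, 1993). Note that $h(0)=1$. Define

$$\kappa=\prod_ih(\Delta_i),\qquad f(z_1,\dots,z_L)=\kappa\cdot\left(X_k(Z)\right)_{0,n}. \tag{7}$$

**Lemma 2 (Low Rank at Each Cut).** The function $f$ takes values in $[-1,1]$ and equals $(-1)^{\langle x,y\rangle}$ when all blocks equal $(x,y)$. For every cut of the $2nL$ bits, $f$ is uniformly within $(n+1)(\lambda\beta)^{kg}$ of a function whose rank at that cut is at most

$$d_0=(k+4)(n+1)\,q^{g+1}.$$

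As $\beta$ decreases, the rank grows like $\beta^{-2(g+1)}$, with an exponent independent of $k$. The error decreases like $\beta^{kg}$. For large $g$ this is an error of about $d_0^{-k/2}$.

### 4.4 The Control Problem

An action is a string of $b$ bits, where $b=1$ or $b=n$. Let $T=2nL/b$. The states are the action histories of length less than $T$, together with one absorbing state. Each action is appended to the history. The $T$th action completes a string of $L$ blocks, earns the reward $f$ of that string, and leads to the absorbing state. All other rewards are zero.

The *repeating policy* starts at the empty history, writes a uniformly random block, and then copies it $L-1$ times.

**Lemma 3 (Hard Control Problem).** For every $H$, this MDP has an $(H,\varepsilon)$-predictive representation of dimension $Td_0$ with $\varepsilon=(n+1)(\lambda\beta)^{kg}$. Under the repeating policy, every linear action model of dimension $D$ predicts the $T$th reward with mean squared error at least $1-D^{2L}2^{-n}$.

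Theorems 2 and 3 follow from two choices of the parameters.

### 4.5 Consequence for Successor Features

Lehnert and Littman (2019) learn features $\chi$, reward vectors $v^a$, and SF matrices $F^a$. Let $\bar F$ be the average of the matrices $F^a$, which corresponds to the uniform policy, and let $\gamma\in(0,1)$. Their analysis assumes $F^a=I+\gamma P^a\bar F$ with $\|P^a\|\le1$. It measures the residuals

$$\varepsilon_r=\max_{s,a}|\chi_s^\top v^a-r(s,a)|,\qquad\varepsilon_\psi=\max_{s,a}\left\|\chi_s^\top+\gamma\,\mathbb E[\chi_{s'}^\top\mid s,a]\,\bar F-\chi_s^\top F^a\right\|.$$

**Corollary 1 (SF Residuals).** In the MDP of Theorem 2, every such representation of dimension at most $2^{H^{1/3}/2}$ satisfies

$$\varepsilon_r+(H-1)\frac{1+\gamma}{\gamma}\,\varepsilon_\psi\max_a\|v^a\|\ \ge\ 1-2^{-H^{2/3}/2}.$$

The left side is the rollout bound obtained from the SF residuals. Thus it can be vacuous for all representations of moderate size, although polynomially many features predict every reward with superpolynomially small error.

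## 5. Rollouts That Track Uncertainty

The hard control problem does have a small and accurate model. Algorithm 1 applies a one-step matrix $M^a$ and then shrinks the result. The amount of shrinkage is set by a covariance matrix that depends on all previous actions. This is a Kalman filter (Kalman, 1960) that receives, at each step, a fictitious noisy observation stating that the latent vector is zero.

**Algorithm 1** Filtered Rollout

1. Given a state $s$ and actions $a_1,\dots,a_T$, set $\hat\xi\leftarrow\phi_s$ and $C\leftarrow0$.
2. For $t=1,\dots,T-1$:
   - $W\leftarrow M^{a_t}C(M^{a_t})^\top+Q$
   - $\hat\xi\leftarrow(I+W)^{-1}M^{a_t}\hat\xi$
   - $C\leftarrow(I+W)^{-1}W$
3. Return $\hat\xi^\top\theta_{a_T}$.

**Theorem 4 (Filtered Rollout Bound).** Let $\phi$ be an $(H,\varepsilon)$-predictive representation of dimension $d$. After a linear change of coordinates on the span of the features, there are matrices $M^a$ and a positive definite matrix $Q$ such that Algorithm 1 has error at most $9Td\varepsilon$ for every state and every sequence of length $T\le H$.

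The matrices $M^a$ are one-step least-squares fits under a suitable distribution over states. Apart from the features, the model has $O(|\mathcal A|d^2)$ parameters. In the MDP of Theorem 2 it therefore has polynomial size and error $H^{-\Omega(\log H)}$.

## 6. Discussion

Existing analyses of compounding errors bound the rollout error of a given model in terms of its one-step error (Talvitie, 2017; Asadi et al., 2018; Lehnert and Littman, 2019). Theorems 2 and 3 instead range over all representations and all linear action models. Theorem 2 also constrains several larger model classes, because they reduce to linear action models. Time-varying matrices multiply the dimension by $H$. Matrices that depend on the last $p$ binary actions multiply it by at most $2^{p+1}$. A readout of degree $p$ raises it to at most $(D+1)^p$.

Du et al. (2020) and Lattimore et al. (2020) show that feature errors can be amplified by $\sqrt d$ when an agent has few samples. The amplification found here persists when the MDP is known, and it is incurred once per doubling of the horizon.

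Tensor trains are the time-varying counterpart of linear action models. In the Frobenius norm, low-rank approximations at all cuts can be merged at the cost of a factor $\sqrt H$ (Oseledets, 2011). That norm corresponds to independent uniform actions, whereas the repeating policy correlates its actions. For entrywise error, Savostyanov (2014) and Osinsky (2019) prove bounds of the form $(\text{rank})^{O(\log H)}$ for cross interpolation, the former with an additional condition number. The halving argument and the truncated pseudo-inverse in Theorem 1 come from this line of work. Lemmas 2 and 3 show that, relative to the errors at individual cuts, a logarithmic exponent is necessary for every method that outputs a tensor train, even one of much larger rank. We are not aware of an earlier published lower bound of this kind.

Liu and Moitra (2025) and Golowich et al. (2025) learn low-rank sequence models from queries. They control error growth by solving convex programs at prediction time. Theorem 4 uses their idea of keeping the latent trajectory bounded, in a quadratic form that admits a recursive update. Theorem 2 shows that, under entrywise approximation, some nonlinear step of this kind is necessary.

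The ingredients of the lower bound are classical. Blier et al. (2021) use Newton's iteration to learn successor representations. The logarithmic redundancy in Lemma 1 was suggested by the logarithmic degree bound of Buss and Pitassi (1998) for algebraic proofs of the induction principle.

The results have several limits. The hard MDPs have exponentially many states, and the lower bounds use $d\ge H$. The constant $\frac12$ in the exponent is established with many actions, and its value for two actions remains open. All bounds concern the prediction of rewards for given action sequences. Theorems 1 and 4 assert existence and do not bound the cost of finding the model.

## 7. Conclusion

Predicting rewards and having a linear action model are equivalent when predictions are exact. With approximation errors, passing from the first to the second costs a factor $d^{\Theta(\log H)}$ in the worst case. No training objective can avoid this cost at polynomial dimension, because a more accurate model need not exist. A rollout that tracks its own uncertainty reduces the cost to $O(Hd)$.

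## Appendix A. Proofs

We use two standard results.

- **Optimal designs** (Kiefer and Wolfowitz, 1960). If finitely many vectors span a space of dimension $\rho$, there is a distribution $\mu$ on them such that $\Lambda=\mathbb E_\mu[uu^\top]$ is invertible on that space and each of the vectors satisfies $u^\top\Lambda^+u\le\rho$.
- **Exact realization** (Oseledets, 2011). If a scalar function of finite variables $x_0,\dots,x_H$ has rank at most $\rho$ at all $H$ cuts, then it equals $u(x_0)^\top B_1(x_1)\cdots B_{H-1}(x_{H-1})v(x_H)$ for some $\rho\times\rho$ matrices $B_t(x_t)$.

### A.1 The Upper Bound

The following lemma performs one merge.

**Lemma 4 (Merging).** Let $A$ be a matrix of rank at most $\rho$, and let $\delta>0$. There is a matrix $G$ of rank at most $\rho$ such that $\|A_1GA_2-A\|_{\max}\le4\sqrt\rho\,\delta$ whenever $A_1$ and $A_2$ are entrywise within $\delta$ of $A$.

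*Proof.* Let $\mu$ and $\nu$ be optimal designs on the rows and columns of $A$. Put $D_\mu=\operatorname{diag}(\sqrt\mu)$ and $D_\nu=\operatorname{diag}(\sqrt\nu)$. If $u_i$ is row $i$ of $A$, define $J_{ij}=\sqrt{\mu_j}\,u_i^\top\Lambda^+u_j$. Then $A=JD_\mu A$, and each row of $J$ has norm at most $\sqrt\rho$. In the same way $A=AD_\nu J'$, where each column of $J'$ has norm at most $\sqrt\rho$. With $B=D_\mu AD_\nu$ we obtain

$$A=JBJ',\qquad A_1D_\nu=JB+E_1,\qquad D_\mu A_2=BJ'+E_2.$$

The rows of $E_1=(A_1-A)D_\nu$ and the columns of $E_2=D_\mu(A_2-A)$ have norm at most $\delta$.

Let $B_\tau^+$ be the pseudo-inverse of $B$ after singular values below $\tau$ are set to zero, and let $G=D_\nu B_\tau^+D_\mu$. Then

$$A_1GA_2-A=J(BB_\tau^+B-B)J'+JBB_\tau^+E_2+E_1B_\tau^+BJ'+E_1B_\tau^+E_2.$$

The matrices $BB_\tau^+$ and $B_\tau^+B$ are orthogonal projections. Also $\|BB_\tau^+B-B\|\le\tau$ and $\|B_\tau^+\|\le1/\tau$. Each entry is therefore at most $\rho\tau+2\sqrt\rho\,\delta+\delta^2/\tau$ in absolute value. Take $\tau=\delta/\sqrt\rho$. ∎

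*Proof of Theorem 1.* Let each letter $x_t=(a_t,o_t)$ consist of an action and a flag $o_t\in\{0,1\}$. Define $Y(s,x_1,\dots,x_H)=R(s,a_1\cdots a_T)$, where $T$ is the first flagged position. Set $Y=0$ if no position is flagged.

Consider the cut after $(s,x_1,\dots,x_t)$. If this prefix contains a flag, $Y$ does not depend on the suffix. Otherwise $Y$ is within $\varepsilon$ of $\mathbb E[\phi_{s_{t+1}}]^\top\theta_w$, where $w$ is the suffix up to its first flag, and $\theta_w=0$ if it has none. So at each of the $H$ cuts, $Y$ is within $\varepsilon$ of rank $\rho=d+1$.

We claim that for every set of fewer than $2^j$ cuts there is a function $Y'$ with rank at most $\rho$ at all of them and

$$\|Y'-Y\|_{\max}\le\left((6\sqrt\rho)^j-1\right)\varepsilon.$$

**Base Case:** For $j=0$, take $Y'=Y$.

**Induction Step:** Given a nonempty set of fewer than $2^{j+1}$ cuts, choose a median cut. Apply the claim to the cuts on its left and to those on its right. View the two resulting functions as matrices $A_1$ and $A_2$ across the median cut. Let $A$ be the rank-$\rho$ approximation of $Y$ there.

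Both $A_1$ and $A_2$ are within $\delta=(6\sqrt\rho)^j\varepsilon$ of $A$. By Lemma 4, the function $Y'=A_1GA_2$ is within $4\sqrt\rho\,\delta+\varepsilon\le6\sqrt\rho\,\delta-\varepsilon$ of $Y$. Its rank at the median cut is at most that of $G$. Multiplying $A_1$ on the right affects only the variables after the median cut, so the factorizations of $A_1$ at earlier cuts carry over to $Y'$. The later cuts are symmetric. This proves the claim.

Take $j=\lceil\log_2(H+1)\rceil$ and all $H$ cuts, and apply exact realization to $Y'$. Let the latent space consist of $H$ copies of $\mathbb R^\rho$, numbered $1,\dots,H$. Place $\chi_s=u(s)$ in copy 1. Let $P^a$ map copy $t$ to copy $t+1$ by $B_t(a,0)$, and map copy $H$ to zero.

Fix any letter $x$. The component of $v^a$ in copy $T<H$ is $B_T(a,1)B_{T+1}(x)\cdots B_{H-1}(x)v(x)$, and its component in copy $H$ is $v(a,1)$. Then Eq. (2) equals a value of $Y'$ whose first flag is at position $T$. This gives Eq. (3). ∎

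### A.2 The Lower Bounds

Lemma 1 rests on two ways of rewriting the Newton step:

$$X_{j+1}=X_j(Z)\left(I-U(z)X_j(Z')\right)+X_j(Z')=\left(I-X_j(Z)U(z)\right)X_j(Z')+X_j(Z). \tag{8}$$

*Proof of Lemma 1.* Part 1 follows by induction from Eq. (5).

Part 2 holds at depth zero by Eq. (4). For a list $(Z,z,Z')$, let $c_1=c(Z,z)$ and $c_2=c(z,Z')$, so that the list has $c_1+c_2$ changes. If $c_1=0$ or $c_2=0$, then part 1 and Eq. (8) give $X_{j+1}=U(z)^{-1}$, and the bound holds. Otherwise, since $\|U\|\le2$,

$$1+2\|X_{j+1}\|\le\left(1+2\|X_j(Z)\|\right)\left(1+2\|X_j(Z')\|\right)\le\lambda^{c_1}\lambda^{c_2}.$$

For part 3, suppose that the leaf lies in the left list $Z$. By Eq. (8),

$$X_{j+1}-X_{j+1}^{(\ell)}=\left(X_j(Z)-X_j^{(\ell)}(Z)\right)\left(I-U(z)X_j(Z')\right).$$

The second factor depends only on the interval $(z,Z')$, which is disjoint from $Z$. If this interval has no change, the factor is zero by part 1. Otherwise its norm is at most $\lambda^{c(z,Z')}$ by part 2. A leaf in $Z'$ is handled symmetrically.

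Unrolling the recursion writes $X_k-X_k^{(\ell)}$ as a product of the inverse at leaf $\ell$ and $k$ such factors, belonging to pairwise disjoint intervals. The product vanishes unless every interval contains a change. Multiplying the norm bounds gives the stated estimate. ∎

The next proof combines this redundancy with the local checks.

*Proof of Lemma 2.* If all blocks are equal, then $\kappa=1$, and the value of $f$ follows from Lemma 1 and Eq. (4).

Let $m$ be the number of windows that contain a broken link, so that $|\kappa|\le\beta^m$. The $g$ links between two consecutive active blocks form a window. Hence $m\ge c(Z)$. If $c(Z)=0$, then $|f|=|\kappa|\le1$. Otherwise $|f|\le\beta^m\lambda^{c(Z)}/2\le1$.

**Error.** For a leaf $\ell$, let $f^{(\ell)}=\kappa\cdot(X_k^{(\ell)})_{0,n}$. Suppose $f\ne f^{(\ell)}$ on some string. By Lemma 1, the active list has $k$ changes, no two of which share a position. Choose a broken link between the two active blocks of each change. Any two chosen links are separated by at least $g$ other links, so no window contains two of them. Each lies in $g$ windows, so $m\ge kg$. Since $\lambda\beta\le1$,

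$$|f-f^{(\ell)}|\le(n+1)\lambda^{c(Z)}\beta^m\le(n+1)(\lambda\beta)^m\le(n+1)(\lambda\beta)^{kg}.$$

**Rank.** Fix a cut lying inside block $t$ or at its boundary. At most $g+1$ windows involve block $t$, and every other window lies on one side of the cut. Each term of Eq. (6) is a parity of input bits and so factors across the cut. Thus $\kappa$ has rank at most $q^{g+1}$.

If block $t$ is an active leaf $\ell$, we use the approximation $f^{(\ell)}$. The matrix at this leaf is then zero and has rank zero.

Otherwise we use $f$ itself. Leaves and non-leaves alternate in the active list, so within that list the cut lies inside or next to the middle block $z$ of some step $(Z_1,z,Z_2)$ of the recursion. The matrices $X_j(Z_1)$ and $X_j(Z_2)$ depend only on the left and right side, respectively. Moreover

$$U(z)=I-N(0)+2\sum_ix_iy_i\,e_{i-1}e_i^\top$$

has rank at most $2n+1$ at every cut. So the matrix computed in this step has rank at most $4(n+1)$.

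In both cases there are at most $k$ further steps up the recursion. By Eq. (8), each has the form $X\mapsto XV+V'$ with $V,V'$ depending only on the right side, or $X\mapsto VX+V'$ with $V,V'$ depending only on the left side. Each step adds at most $n+1$ to the rank. The final matrix, and hence its $(0,n)$ entry, has rank at most $(k+4)(n+1)$. Multiplying by $\kappa$ gives rank at most $d_0$. ∎

It remains to turn the factorizations into features and to bound the error of an arbitrary model.

*Proof of Lemma 3.* For $t=0,\dots,T-1$, Lemma 2 gives an $\varepsilon$-approximation $f(uw)\approx A_t(u)^\top B_t(w)$ with vectors in $\mathbb R^{d_0}$, where $u$ consists of $t$ actions and $w$ of $T-t$ actions. Use $T$ groups of $d_0$ features. For a history $u$ of length $t$, let $\phi_u$ equal $A_t(u)$ in group $t$ and zero elsewhere. Give the absorbing state zero features.

For a sequence $w$ of length $T-t$, let $\theta_w$ equal $B_t(w)$ in group $t$ and zero elsewhere. For sequences longer than $T$, let $\theta_w=0$. The reward $R(u,w)$ equals $f(uw)$ if $|u|+|w|=T$ and is zero otherwise. So Eq. (1) holds.

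Now fix a linear action model, and let $\widehat\Gamma(x,y)$ be its prediction when the block $(x,y)$ is repeated $L$ times. Group Eq. (2) into $2L$ consecutive factors, each depending only on $x$ or only on $y$. Expanding over the $2L-1$ indices between these factors shows that the $2^n\times2^n$ matrix $\widehat\Gamma$ has rank at most $D^{2L}$.

The true rewards form the Hadamard matrix $\Gamma(x,y)=(-1)^{\langle x,y\rangle}$, all of whose singular values equal $2^{n/2}$. By the Eckart–Young theorem,

$$\mathbb E\left[(\widehat\Gamma-\Gamma)^2\right]=4^{-n}\|\widehat\Gamma-\Gamma\|_F^2\ \ge\ 4^{-n}\left(2^n-D^{2L}\right)2^n=1-D^{2L}2^{-n}.\qquad∎$$

*Proof of Theorem 2.* Take $b=g=1$, so that $L=2^{k+1}-1$. Set $n=4L^2$, $H=T=8L^3$, and $\beta=1/(\lambda H)$. Then $n=H^{2/3}$ and $k\ge\frac13\log_2H-2$. The error in Lemma 3 is

$$(n+1)H^{-k}\le H^{3-\frac13\log_2H}.$$

Since $q=O(n^3H^2)=O(H^4)$, the dimension is $O(H^{29/3}\log H)$. For large $k$ this is at most $H^{10}$, and we pad with zero features. Finally, if $D\le2^{H^{1/3}/2}=2^L$, then $D^{2L}2^{-n}\le2^{-2L^2}=2^{-H^{2/3}/2}$. ∎

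*Proof of Theorem 3.* Take $b=n$, $g=\lceil\log_2H\rceil$, and $k=\lfloor\log_2(H/g)\rfloor-2$. For $H\ge64$ we have $1\le k\le g$ and $T=2L\le2^{k+2}g\le H$. Furthermore,

$$\frac{kg}{2(g+1)}\ \ge\ \frac{k-1}2\ \ge\ \alpha(H)+\frac12. \tag{9}$$

Set

$$c=\frac1{20kg},\qquad n=\lfloor d^{2c}\rfloor,\qquad\beta=d^{\,3c-\frac1{2(g+1)}}.$$

The implied constants below depend only on $H$. Since $5c<\frac1{2(g+1)}$, we have $\lambda\beta\le1$ for large $d$. Also $q=O(d^{\frac1{g+1}-4c})$, so the dimension in Lemma 3 is $O(d^{1+2c-4c(g+1)})=o(d)$. The error is

$$O\!\left(d^{\,2c+5ckg-\frac{kg}{2(g+1)}}\right).$$

Because $2c+5ckg<\frac12$, Eq. (9) shows that this is at most $d^{-\alpha(H)}$ for large $d$. If $D\le\exp(d^c)$, then $D^{2L}2^{-n}\to0$. So for large $d$ the root mean squared error, and hence the $H$-step error, is at least $0.99$. ∎

The corollary follows by repeating the rollout argument of Lehnert and Littman (2019).

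*Proof of Corollary 1.* Averaging over actions gives $(I-\gamma\bar P)\bar F=I$, where $\bar P$ is the average of the matrices $P^a$. Thus $\|\bar F^{-1}\|\le1+\gamma$. The SF residual equals $\gamma\left(\mathbb E[\chi_{s'}^\top\mid s,a]-\chi_s^\top P^a\right)\bar F$, so

$$\left\|\mathbb E[\chi_{s'}^\top\mid s,a]-\chi_s^\top P^a\right\|\le\frac{1+\gamma}\gamma\,\varepsilon_\psi.$$

Telescoping along a rollout and using $\|P^a\|\le1$ bounds the $H$-step error by the left side of the corollary. Theorem 2 bounds the same error from below. ∎

### A.3 The Filtered Rollout

The proof shows that any bounded trajectory that nearly follows the one-step matrices predicts correctly, and that Algorithm 1 computes the endpoint of such a trajectory. We write $\|\xi\|_\Sigma^2=\xi^\top\Sigma\xi$.

*Proof of Theorem 4.* We may assume that $H\ge2$ and that the features span $\mathbb R^d$. Let $\mu$ be an optimal design on the features. Change coordinates so that $\mathbb E_\mu[\phi_s\phi_s^\top]=I$, which gives $\|\phi_s\|\le\sqrt d$ for all $s$. Put $\phi_{s,a}^+=\mathbb E[\phi_{s'}\mid s,a]$ and $M^a=\mathbb E_\mu[\phi_{s,a}^+\phi_s^\top]$.

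For $1\le|w|<H$ we have $R(s,aw)=\mathbb E[R(s',w)\mid s,a]$. Hence $\eta_s=\theta_w^\top\phi_{s,a}^+-\theta_{aw}^\top\phi_s$ satisfies $|\eta_s|\le2\varepsilon$. By Bessel's inequality,

$$\|(M^a)^\top\theta_w-\theta_{aw}\|=\|\mathbb E_\mu[\phi_s\eta_s]\|\le2\varepsilon. \tag{10}$$

Along any rollout, let $m_t=\mathbb E[\phi_{s_t}]$ and $\delta_t=m_{t+1}-M^{a_t}m_t$. The bound on $\eta_s$ and Eq. (10) give

$$|\delta_t^\top\theta_w|\le2\varepsilon+2\varepsilon\sqrt d\le4\varepsilon\sqrt d\qquad\text{for }1\le|w|<H.$$

Let $\Sigma$ be the second-moment matrix of an optimal design on these vectors $\theta_w$, plus a small positive multiple of $I$. Only finitely many vectors $\delta_t$ occur, so this multiple can be chosen such that always

$$\|\delta_t\|_\Sigma\le5\varepsilon\sqrt d,\qquad\|\theta_w\|_{\Sigma^{-1}}\le\sqrt d. \tag{11}$$

Set $Q=25\varepsilon^2\Sigma^{-1}$. For a state $s$ and actions $a_1,\dots,a_T$, let $\xi_1=\phi_s$ and let $\xi_2,\dots,\xi_T$ minimize

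$$\mathcal L=\sum_{t=1}^T\|\xi_t\|^2+\sum_{t=1}^{T-1}\|\xi_{t+1}-M^{a_t}\xi_t\|_{Q^{-1}}^2.$$

The choice $\xi_t=m_t$ shows that the minimum is at most $2Td$.

We first check that Algorithm 1 computes $\xi_T$. Suppose the least cost of the first $t$ steps, as a function of $\xi_t$, is $\|\xi_t-\hat\xi\|_{C^{-1}}^2$ plus a constant. At $t=1$, the value $C=0$ expresses that $\xi_1$ is fixed. Adding the next transition term and minimizing over $\xi_t$ gives $\|\xi_{t+1}-M^{a_t}\hat\xi\|_{W^{-1}}^2$ plus a constant, with $W=M^{a_t}C(M^{a_t})^\top+Q$. Adding $\|\xi_{t+1}\|^2$ and completing the square gives the updates of $\hat\xi$ and $C$ in Algorithm 1.

Now write $w_t=a_t\cdots a_T$. For $t<T$,

$$\xi_{t+1}^\top\theta_{w_{t+1}}-\xi_t^\top\theta_{w_t}=(\xi_{t+1}-M^{a_t}\xi_t)^\top\theta_{w_{t+1}}+\xi_t^\top\left((M^{a_t})^\top\theta_{w_{t+1}}-\theta_{w_t}\right).$$

By Eqs. (10) and (11), the absolute value of this difference is at most

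$$5\varepsilon\sqrt d\,\|\xi_{t+1}-M^{a_t}\xi_t\|_{Q^{-1}}+2\varepsilon\|\xi_t\|.$$

Summing over $t$ and applying the Cauchy–Schwarz inequality gives

$$|\xi_T^\top\theta_{a_T}-\phi_s^\top\theta_{w_1}|\le\varepsilon\sqrt{T(25d+4)}\,\sqrt{2Td}\le8Td\varepsilon.$$

Eq. (1) contributes one further $\varepsilon$. ∎
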